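# Robust Persistent Homology of Analytic Manifolds: Trimming a Fixed Proportion of Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks when the persistence diagram of the support of a distribution can be recovered after a fixed proportion $\lambda$ of the sample has been replaced by arbitrary points. Suppose that the support is a compact connected real-analytic submanifold of $\mathbb R^m$ without boundary, of known dimension $b$, with known bounds on its derivatives and on the density. Suppose also that the remaining observations are displaced by at most a known $\sigma\ge0$. For every $\lambda<1/2$ we recover the support and its diagrams with error $C\{\exp(-cn^{1/b})+\sigma^c\}$, with constants independent of $m$. For $1/2\le\lambda<1$ the same accuracy is attained, with high probability, by a list of $\lfloor 1/(1-\lambda)\rfloor$ sets. For fixed $b$, $\lambda$ and bounds, the procedure uses polynomially many real arithmetic operations. In Huber's model with $\lambda<1/2$ and $\sigma=0$, it gives a trimmed sample whose diagram converges to that of the signal at the uncontaminated rate $(\log n/n)^{1/b}$. When the density bounds are generous enough, the list size is optimal and so is the order of the logarithm of the error. Under the same condition, among Denjoy–Carleman smoothness classes, uniformly consistent recovery in degrees $1,\dots,b$ with $0<\lambda<1/2$ and $\sigma=0$ is possible exactly for the quasianalytic classes.

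## 1 Introduction

Persistent homology summarizes the shape of a data cloud by the scales at which its components, loops and voids appear and disappear. The summary is stable under small displacements of the points, but it is not stable under outliers. A few points outside the cloud create features, and a few points inside a void destroy it.

Mahato and Dhar (2025) propose to remove both kinds of outliers by trimming the observations with extreme average pairwise distances. Their convergence theorem, which rests on a coupling assumption, compares the trimmed diagram with the diagram of the *trimmed population*. In their Section 6 they state a stronger objective. The data come from

$$(1-\lambda)\,\mathbb P+\lambda\,\mathbb Q,\qquad 0<\lambda<\tfrac12, \tag{1.1}$$

with $\lambda$ fixed and $\mathbb Q$ arbitrary, and one wants the diagram of the support of the *signal* $\mathbb P$. Their examples are a noisy circle with 40% outliers and a noisy sphere with about 34%. We determine for which smoothness classes of manifolds this objective can be met, and we meet it in polynomial time for analytic manifolds.

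### 1.1 Literature Review and Contribution

Without outliers, the sample diagram converges at the rate $(\log n/n)^{1/b}$ (Chazal et al., 2015). Manifolds of finite smoothness can be estimated at faster polynomial rates (Aamari and Levrard, 2019). A fixed proportion of outliers can be removed when they are uniform in the ambient space (Genovese et al., 2012; Aamari and Levrard, 2018).

For arbitrary outliers, the available tools include the distance to a measure (Chazal et al., 2011), its Huberized version (Mahato and Dhar, 2026), and the median-of-means distance of Vishwanath et al. (2022). The last is the closest to our setting. These methods apply to much rougher supports than ours, but their error bounds do not tend to zero when $\lambda$ is fixed.

Our contributions concern compact connected manifolds without boundary, carrying a density bounded above and below.

1. For analytic manifolds and any $\lambda<1$, a polynomial-time procedure has error $C\{\exp(-cn^{1/b})+\sigma^c\}$, where $\sigma$ bounds the displacement of the genuine observations. It returns one set if $\lambda<1/2$ and a short list otherwise (Theorem 1). In model (1.1) with $\sigma=0$, it trims the sample so that the uncontaminated rate is restored (Corollary 1.1).
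2. The exponent $n^{1/b}$ and the list size cannot be improved, and outliers force a fractional power of $\sigma$ (Theorem 2).
3. For $\sigma=0$ and $0<\lambda<1/2$, a Denjoy–Carleman class permits uniformly consistent estimation if and only if it is quasianalytic (Theorem 3).

The last two statements are for homological degrees $1,\dots,b$ and sufficiently generous density bounds. We know of no earlier estimator of persistence diagrams that is uniformly consistent over a nonparametric class of supports under a fixed proportion of arbitrary outliers.

Several ideas are borrowed.

- Interpolating all the data, outliers included, and looking for a factor of the interpolant is Sudan's (1997) list decoder.
- Detecting factors by a linear differential equation goes back to Ruppert (1986) and Gao (2003). Gao et al. (2004) used it numerically.
- Lemma 2 is a form of Yomdin's (2011) discrete Remez inequality.
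- The loss of a power of the accuracy in analytic continuation is classical; see Demanet and Townsend (2019). Summing a trajectory after mapping a strip onto a disc is a device of Poincaré and Sundman.

Noisy polynomial fitting with outliers was introduced by Arora and Khot (2003), who showed that lists can be exponentially long. We avoid this by accepting a power of the noise level. The efficient algorithms of Kane et al. (2017) and Arora et al. (2024) need a minority of outliers at random design points, and the robust decoder of Bouland et al. (2021) uses an NP oracle. For linear subspaces, list decoding is treated by Raghavendra and Yau (2020) and Bakshi and Kothari (2021).

### 1.2 Challenges

The outliers may outnumber the signal in any given region. They may form other smooth manifolds that cross the true one or follow it closely. An adversary may also erase every observation from a large part of the support. Local density is therefore no guide, and the missing part must be inferred from the rest.

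Analytic continuation can do this, but it needs an extremely accurate local fit. Finding such a fit by searching over subsets takes exponential time. The main technical step, Lemma 4, replaces the search by linear algebra with controlled conditioning.

### 1.3 Organization

Section 2 fixes notation and lists the results we quote. Section 3 describes the procedure, and Section 4 states the theorems. Section 5 shows that the data determine the trimming proportion. Section 6 discusses limitations. The proofs of the theorems are in the Appendix.

## 2 Background

### 2.1 Metric and Probabilistic Framework

We write $|\cdot|$ for the Euclidean or Hermitian norm, $B_t(z)$ for an open ball, $d_H$ for the Hausdorff distance, and $\pi_T$ for the orthogonal projection onto $T$. Derivatives carry operator norms.

A *weight* is a positive sequence $w$ with $w_0=w_1=1$ and $w_j^2\le w_{j-1}w_{j+1}$. For $1\le b<m$, let $\mathscr S_b(w)$ be the class of compact connected $b$-dimensional $C^\infty$ submanifolds $S\subset\mathbb R^m$ without boundary that have the following property. For each $z\in S$, with tangent space $T_z$, there is a smooth map $g_z$ from the open unit ball of $T_z$ to $T_z^\perp$ such that

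$$g_z(0)=0,\qquad Dg_z(0)=0,\qquad \sup\|D^jg_z\|\le j!\,w_j\quad(j\ge2),$$

and $S$ coincides inside $B_1(z)$ with the image of $\phi_z(u)=z+u+g_z(u)$.

The weight $\mathbf 1=(1,1,\dots)$ gives the analytic class. Every compact connected real-analytic submanifold without boundary belongs to it after a change of the unit of length.

Let $\mathscr P_{a,b}(w)$ be the set of distributions whose support $S$ is in $\mathscr S_b(w)$ and whose density with respect to the volume measure of $S$ lies in $[a,1/a]$. Then $\operatorname{vol}(S)\le1/a$, and the charts give

$$ct^b\le\operatorname{vol}(S\cap B_t(z))\le Ct^b\qquad(z\in S,\ t\le1), \tag{2.1}$$

with constants depending on $b,w_2$. Covering $S$ by small balls shows that its geodesic diameter is at most a constant $\Delta=\Delta(a,b,w_2)$.

### 2.2 Persistent Homology and Persistence Diagram

For a nonempty compact set $A$, the simplices of the Vietoris–Rips complex $\mathbb{VR}_\varepsilon(A)$ are the finite subsets of diameter at most $2\varepsilon$. Let $\mathrm{Dgm}_k(A)$ be the degree $k$ diagram of this filtration over $\mathbb Z_2$, and let $W_\infty$ be the bottleneck distance. By Chazal, de Silva and Oudot (2014), the diagram is well defined and

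$$W_\infty(\mathrm{Dgm}_k(A),\mathrm{Dgm}_k(A'))\le d_H(A,A'). \tag{2.2}$$

### 2.3 Definitions and Quoted Results

For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients, and let $\|f\|_2$ be their Euclidean norm. A set is *$\varepsilon$-separated* if its points are at mutual distances at least $\varepsilon$. We use five known facts.

**(F1)** (Wongkew, 1993.) Let $V$ be the zero set in $B_2(0)\subset\mathbb R^b$ of a nonzero polynomial of degree at most $d$. The $\varepsilon$-neighbourhood of $V$ has volume at most $C_b\sum_{j=1}^b(d\varepsilon)^j$.

**(F2)** (Brudnyi and Ganzburg, 1973.) If $E$ is a subset of positive volume of a ball $B\subset\mathbb R^b$ and $\deg f\le d$, then $\sup_B|f|\le(4b\operatorname{vol}B/\operatorname{vol}E)^d\sup_E|f|$.

**(F3)** (Denjoy–Carleman; Hörmander, 1990, Theorem 1.3.8.) Call $w$ *quasianalytic* if $\sum_{j\ge1}w_{j-1}/(jw_j)=\infty$. In that case, a function on an interval with $|f^{(j)}|\le C^{j+1}j!\,w_j$ for all $j$ is zero if it vanishes to infinite order at one point.

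**(F4)** (Hörmander, 1990, Theorem 1.3.5.) If $t_0\ge t_1\ge\dots>0$ is summable, there is a smooth $\psi\ge0$ supported in $[0,\sum t_j]$ with $\int\psi=1$ and $|\psi^{(j)}|\le2^j/(t_0\cdots t_j)$.

**(F5)** (Renegar, 1992.) A first-order sentence over $\mathbb R$, with fixed numbers of variables and polynomial inequalities, can be decided with a number of operations polynomial in the degrees.

Running times count exact real operations, including square roots, exponentials, logarithms and random draws.

## 3 Methodology

The procedure first finds subsets of the data that lie on a single local sheet (Section 3.2). It continues each well-supported sheet to a global candidate (Section 3.3). The observations then vote among the candidates (Section 3.4).

It uses constants $J,K,r,\beta_1,s_0,c_0,c_1,n_0$, and two degrees $N,N'$ proportional to the $b$-th root of the sample size. All constants depend only on $a,b,\lambda$ and are chosen in the Appendix.

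### 3.1 Sampling Model

Let $Y_1,\dots,Y_n$ be independent with law $\mathbb P$. We call $X_1,\dots,X_n$ a *$(\lambda,\sigma)$-corruption* if $|X_i-Y_i|\le\sigma$ for at least $(1-\lambda)n$ indices. These indices, the displacements and the other points may all depend on the whole sample.

The procedure begins by drawing, without replacement, a random subsample of size

$$n_*=\min\{n,\lfloor(\log(1/\sigma))^b\rfloor\},$$

with $n_*=n$ if $\sigma=0$. Thus $\sigma\le\exp(-n_*^{1/b})$. If $n_*<n_0$, it returns a single point. In Sections 3.2 and 3.3 the data are this subsample, and we write $n$ for its size.

### 3.2 Local Trimming by Interpolation

Draw one standard Gaussian vector $\xi\in\mathbb R^m$. Every ordered tuple of $b+1$ affinely independent observations defines a *frame* $(o,T)$. Here $o$ is the first point and $T$ is the direction space of the affine span. Put $\mathcal N=\{i:|X_i-o|\le r\}$ and

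$$x_i=\pi_T(X_i-o)/r,\qquad \mathbf y_i=\pi_{T^\perp}(X_i-o),\qquad y_i=\langle\xi,\mathbf y_i\rangle .$$

We identify $T$ with $\mathbb R^b$ by an orthonormal basis.

Let $L=JN$, and let $\mathcal G_d$ be the space of real polynomials in $(x,y)$ of total degree at most $d$ in $x$ and degree at most $J$ in $y$. Skip the frame if $|\mathcal N|>JL^b/b!$. Otherwise $\dim\mathcal G_L>|\mathcal N|$, so we can find $R\in\mathcal G_L$ with

$$\|R\|=1,\qquad R(x_i,y_i)=0\quad(i\in\mathcal N).$$

Set $\tau_j=\exp(-20^{J-j}KL)$ for $0\le j\le J$. For each $j<J$, put $F=\partial_y^jR$, $\tau=\tau_{j+1}$ and

$$G=\{i\in\mathcal N:\ |F(x_i,y_i)|\le\tau^{19},\ |F_y(x_i,y_i)|\ge\tau^2\}.$$

Write $\partial_l=\partial/\partial x_l$. For $h\in\mathcal G_{2L}$ and $1\le l\le b$, define

$$\nabla_lh=F_y\,\partial_lh-(\partial_lF)\,h_y,\qquad \mathcal L_lh=F_y\nabla_lh-h\nabla_lF_y,$$

$$\mathcal E(h)=\|h\|_2^2+\tau^{-36}\sum_{i\in G}\sum_{l=1}^b(\mathcal L_lh)(x_i,y_i)^2 .$$

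The operator $\nabla_l$ differentiates along the level sets of $F$. Thus $\mathcal E(h)$ is moderate only if $h/F_y$ is nearly stationary along $\{F=0\}$ at the points of $G$. We group the points that no such function separates. For each $i_0\in G$, form the *seed*

$$A=\Big\{i\in G:\ \Big|\frac h{F_y}(x_i,y_i)-\frac h{F_y}(x_{i_0},y_{i_0})\Big|\le\tau\sqrt{\mathcal E(h)}\ \text{ for all }h\in\mathcal G_{2L}\Big\}. \tag{3.1}$$

Since $\mathcal E$ is a positive definite quadratic form, membership is decided by solving one linear system.

### 3.3 Patches and Their Continuation

Let $\rho=1/2500$ and $\rho_1=\rho/\sqrt b$. For a polynomial map $q(x)=\sum_\alpha q_\alpha x^\alpha$ from $T$ to $T^\perp$, put $\|q\|_*^2=\sum_\alpha\rho_1^{2|\alpha|}|q_\alpha|^2$. For each seed $A$, let $q$ minimize

$$\|q\|_*^2+\frac{e^{2N}}{|A|}\sum_{i\in A}|\mathbf y_i-q(rx_i)|^2 \tag{3.2}$$

among maps of degree at most $N$. Call $(o,T,q)$ a *patch* if $\|q\|_*\le2$ and $\|Dq(0)\|\le1/100$. A patch *captures* $i$ if $i\in\mathcal N$ and $|\mathbf y_i-q(rx_i)|\le\exp(-c_1n^{1/b})$.

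As long as some patch captures at least $\beta_1n$ unassigned indices, select it and assign those indices to it.

Each selected patch is continued along its geodesics. For $v\in T$, let $x_v(t)$ be the power series solution of the geodesic equation of the graph of $q$,

$$\ddot x=-(\mathrm{Id}+Dq^{\top}Dq)^{-1}Dq^{\top}D^2q[\dot x,\dot x],\qquad x(0)=0,\quad\dot x(0)=v. \tag{3.3}$$

The map $t(\omega)=\frac{2s_0}{\pi}\log\frac{1+\omega}{1-\omega}$ sends the unit disc onto the strip $|\operatorname{Im}t|<s_0$. It sends $\omega_0=\tanh(\pi\Delta/(4s_0))$ to $\Delta$. Expand

$$x_v(t(\omega))+q\big(x_v(t(\omega))\big)=\sum_{j\ge0}\hat a_j(v)\,\omega^j .$$

Each $\hat a_j$ is a polynomial in $v$ of degree at most $j$. The *candidate* of the patch is

$$\Big\{o+\sum_{j\le N'}\hat a_j(v)\,\omega_0^j:\ v\in T,\ |v|\le1\Big\}. \tag{3.4}$$

Every assigned index *votes* for the candidate of its patch.

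### 3.4 Trimming-Based Construction of Persistence Diagrams

Let $\delta=\exp(-c_0n_*^{1/b})$. Discard the candidates of diameter greater than $\Delta+2$. Call a candidate *popular* if more than $n_*/(\ell+1)$ votes go to candidates within Hausdorff distance $2\delta$ of it, where

$$\ell=\lfloor1/(1-\lambda)\rfloor .$$

Return a maximal family of popular candidates at mutual distances greater than $4\delta$. If no candidate is popular, return a single point. Different returned candidates count disjoint sets of votes, so there are at most $\ell$ of them.

For $\lambda<1/2$ the output is a single set $\widehat S$. With $\delta_n$ as in Theorem 1, the trimmed version of the full sample is

$$\mathbb X_n^{\rm trim}=\{X_i:\operatorname{dist}(X_i,\widehat S)\le\delta_n+\sigma\}. \tag{3.5}$$

If this set is empty, we replace it by $\{X_1\}$. Our two estimators are $\mathrm{Dgm}_k(\widehat S)$ and $\mathrm{Dgm}_k(\mathbb X_n^{\rm trim})$.

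## 4 Large Sample Properties

### 4.1 Assumptions

**(A1) Geometric regularity.** The support $S$ of $\mathbb P$ belongs to $\mathscr S_b(w)$.

**(A2) Density bounds.** The density of $\mathbb P$ on $S$ lies in $[a,1/a]$.

**(A3) Contamination.** The data are a $(\lambda,\sigma)$-corruption of an independent sample from $\mathbb P$, with $0\le\sigma<1$.

**Remark 1.** The values of $a,b,\lambda,\sigma$ are known. Of these, $a$, $\lambda$ and $\sigma$ are only bounds. Nothing is assumed about the location, distribution or dependence of the outliers.

The minimax risk in degree $k$ is

$$\mathcal R_n(w,\lambda,\sigma)=\inf_{\widehat D}\ \sup\ \mathbb E\,W_\infty\big(\widehat D,\mathrm{Dgm}_k(S)\big).$$

The infimum is over all estimators, possibly randomized. The supremum is over $\mathbb P\in\mathscr P_{a,b}(w)$ and all corruptions allowed by (A3).

### 4.2 Main Results

**Theorem 1.** *Fix $a>0$, $b\ge1$ and $\lambda\in[0,1)$. There are $c,C>0$, depending only on $a,b,\lambda$, for which the following holds. Assume (A1)–(A3) with $w=\mathbf 1$, and put*

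$$\delta_n=C\{\exp(-cn^{1/b})+\sigma^c\}.$$

*The procedure of Section 3 uses at most $C(nm)^C$ real operations and returns at most $\lfloor1/(1-\lambda)\rfloor$ sets. With probability at least $1-\delta_n$, one of them, $\widehat S$, satisfies*

$$\sup_{k\ge0}W_\infty\big(\mathrm{Dgm}_k(\widehat S),\mathrm{Dgm}_k(S)\big)\le d_H(\widehat S,S)\le\delta_n .$$

*If $\lambda<1/2$, only one set is returned, and the expectation of the left side is at most $\delta_n$.*

**Sketch of the proof.** In a suitable frame the genuine points lie very near a polynomial graph $y=p(x)$. The polynomial $R(x,p(x))$ is small at many separated points, and hence small everywhere. It follows that $y-p(x)$ is an approximate simple factor of some $F=\partial_y^jR$.

If $F=(y-p)U$ exactly, then $U/F_y$ equals $1$ at the regular points of the graph and $0$ at the other regular points of $\{F=0\}$. This function excludes the outliers from (3.1). Conversely, a function $h/F_y$ that is stationary at many points of the graph is constant on it, so the genuine points stay together.

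A patch through many genuine points is exponentially close to $S$. Geodesics of $S$ are holomorphic in a fixed strip, so this accuracy spreads to all of $S$ at the cost of a constant factor in the exponent. Almost all genuine observations therefore vote correctly. $\square$

**Corollary 1.1 (Trimming restores the uncontaminated rate).** *Let the data be independent draws from (1.1), with $\mathbb P\in\mathscr P_{a,b}(\mathbf 1)$ and $\mathbb Q$ arbitrary. The signal observations may be displaced by at most $\sigma<1$. Run the procedure with $(\lambda+1/2)/2$ in place of $\lambda$. With probability at least $1-C\delta_n$, the trimmed sample contains every signal observation and lies within $2\delta_n+\sigma$ of $S$. For $n\ge2$,*

$$\mathbb E\sup_{k\ge0}W_\infty\big(\mathrm{Dgm}_k(\mathbb X_n^{\rm trim}),\mathrm{Dgm}_k(S)\big)\le C\Big\{\Big(\frac{\log n}n\Big)^{1/b}+\sigma^c\Big\},$$

*where $c,C$ depend only on $a,b,\lambda$.*

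#### 4.2.1 Optimality and the Role of Analyticity

The next two theorems require $a\le a_0(b,w)$, where $a_0>0$ is given by Lemma 5. This ensures that the class contains a torus and its small perturbations.

**Theorem 2.** *Let $1\le k\le b<m$ and $a\le a_0(b,\mathbf 1)$.*

*(i) For $0\le\lambda<1/2$ there are $c,C>0$, depending on $b,\lambda$, such that for all $n\ge1$ and $0\le\sigma<1$,*

$$\mathcal R_n(\mathbf 1,\lambda,\sigma)\ge c\{\exp(-Cn^{1/b})+\sigma^\vartheta\}.$$

*Here $\vartheta=1$ if $\lambda=0$, and $\vartheta=\vartheta(\lambda)<1$ if $\lambda>0$.*

*(ii) For $1/2\le\lambda<1$ and $\sigma=0$, consider any procedure that returns fewer than $\lfloor1/(1-\lambda)\rfloor$ diagrams. The error of the best returned diagram does not tend to zero in probability uniformly over $\mathscr P_{a,b}(\mathbf 1)$ and the corruptions.*

For such $k$ and $a$ and for $\lambda<1/2$, Theorems 1 and 2 give

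$$\log\frac1{\mathcal R_n(\mathbf 1,\lambda,\sigma)}\asymp\min\Big\{n^{1/b},\ \log\frac1\sigma\Big\}$$

whenever the right side is large.

**Theorem 3.** *Fix a weight $w$, integers $1\le k\le b<m$, $a\le a_0(b,w)$ and $\lambda\in(0,1/2)$. Then*

$$\lim_{n\to\infty}\mathcal R_n(w,\lambda,0)=0\quad\Longleftrightarrow\quad\sum_{j\ge1}\frac{w_{j-1}}{j\,w_j}=\infty .$$

*If the series converges, then $\inf_n\mathcal R_n(w,\lambda,0)>0$. The same statements hold for the minimax risk in model (1.1).*

**Remark 2.** Each class therefore tolerates either every proportion below $1/2$ or no positive proportion. The Gevrey weights $w_j=(j!)^\gamma$, $\gamma>0$, are of the second kind. So is any model that contains such a class, as models defined by finitely many sufficiently generous derivative bounds do.

## 5 Data Driven Choice of Trimming Proportions

Rule (3.5) takes no trimming proportion as input. Let $\hat\alpha_n$ be the proportion of observations that it removes.

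**Corollary 1.2.** *In the setting of Corollary 1.1, let $\sigma=0$ and fix $\mathbb P,\mathbb Q$. Then $\hat\alpha_n\to\lambda\,\mathbb Q(\mathbb R^m\setminus S)$ in probability. If $\mathbb Q$ has a bounded Lebesgue density, then with probability tending to one the removed observations are exactly those drawn from $\mathbb Q$.*

*Proof.* With probability tending to one, all observations on $S$ are kept and all those farther than $2\delta_n$ from $S$ are removed. The first claim follows from the law of large numbers, because $\mathbb Q\{0<\operatorname{dist}(\cdot,S)\le2\delta_n\}\to0$. The $2\delta_n$-neighbourhood of $S$ has Lebesgue measure $O(\delta_n)$, and $n\delta_n\to0$. A union bound gives the second claim. $\square$

## 6 Concluding Remarks

For analytic manifolds observed without noise, trimming can remove the whole bias caused by a fixed proportion $\lambda<1/2$ of arbitrary outliers. Theorem 3 shows that some rigidity of this kind is necessary.

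The results have limits. The constants in the proof are very poor, the computation needs high precision, and we make no claim about practical performance. Consistency requires $\sigma\to0$, so radial noise of fixed variance, as in the simulations of Mahato and Dhar (2025), is not covered. The running time in Theorem 1 is that of computing $\widehat S$ and the trimmed sample. The diagram of the trimmed sample can then be computed in polynomial time in each fixed degree, but we do not claim this for the infinite set $\widehat S$.

The best constants in the exponents remain open, as does adaptation to unknown $b$ and $\sigma$. For quasianalytic classes other than the analytic one, we have proved consistency but have no efficient algorithm.

## Appendix

A quantity is called *negligible* if it is at most $C\exp(-cn^{1/b})$, where $c,C>0$ do not depend on $n$, $m$, $S$ or the data. Real subspaces and linear maps are complexified without change of notation.

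### A.1 Three Lemmas on Analytic Functions

Let $S\in\mathscr S_b(\mathbf 1)$. The Taylor series of $g_z$ converges to $g_z$, and at a complex point $u$ its term of degree $j$ has norm at most $(\sqrt2|u|)^j$. Hence $g_z$ is holomorphic on $|u|<1/2$, with $|g_z(u)|\le7|u|^2$. Cauchy's estimate gives $\|Dg_z(u)\|\le28|u|$ for $|u|<1/4$.

**Lemma 1.** *Let $z\in S$ and $|o-z|\le\rho$. Let $T$ be a $b$-plane with $\theta:=\|\pi_T-\pi_{T_z}\|\le1/10$. On the complex ball $|x|<4\rho$ of $T$ there are holomorphic maps $u$ into $T_z$ and $g$ into $T^\perp$, real at real points, such that*

$$\phi_z(u(x))=o+x+g(x),\qquad|u(x)|\le\tfrac98(|x|+|o-z|).$$

*Moreover $|g|\le1$, $\|Dg\|\le1/4$ and $\|Dg(0)\|\le40(\theta+|o-z|)$. The real graph of $g$ lies in $S$ and contains $S\cap B_{2\rho}(z)$.*

*Proof.* The map $P=\pi_T|_{T_z}$ satisfies $|Pu|\ge0.99|u|$. On $|u|\le8\rho$ we have $\|Dg_z\|\le0.1$. Hence, for $|x|<4\rho$,

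$$u\mapsto P^{-1}\big(x-\pi_T(z-o)-\pi_Tg_z(u)\big)$$

is a contraction of the ball $|u|\le8\rho$ into itself. Its fixed point $u(x)$ is holomorphic, with $\|Du\|\le1/0.89<9/8$ and $0.89|u(x)|\le|x|+|o-z|$.

Put $g=\pi_{T^\perp}(\phi_z\circ u-o)$. The bounds on $Dg$ follow from $\|Dg\|\le\frac98(\theta+\|Dg_z(u)\|)$. Every point of $S\cap B_{2\rho}(z)$ is $\phi_z(u)$ with $|u|<2\rho$, and its coordinate $x$ has $|x|<3\rho$. Uniqueness of the fixed point puts it on the graph. $\square$

**Lemma 2.** *For $\beta>0$ there are $\kappa\in(0,1)$ and $\Lambda\ge1$, depending only on $b,\beta$, with the following property. Let $Z$ be an $\varepsilon$-separated subset of the closed unit ball of $\mathbb R^b$ with $|Z|\ge\beta\varepsilon^{-b}$, and let $1\le d\le\kappa/\varepsilon$. Then every real polynomial $f$ of degree at most $d$ satisfies $\|f\|\le e^{\Lambda d}\max_Z|f|$.*

*Proof.* We may assume that $f$ is not constant. Let $t=\max_Z|f|$. The balls of radius $\varepsilon/2$ around the points of $Z$ are disjoint, lie in $B_2(0)$, and have total volume at least $c_b\beta$. Each of them lies in $\{|f|\le t\}$ or meets $\{f^2=t^2\}$. By (F1), those of the second kind have total volume at most $C_b\kappa$.

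For small $\kappa$, the set $\{|f|\le t\}\cap B_2(0)$ therefore has volume at least $c_b\beta/2$. Now apply (F2) and the standard inequality $\|f\|\le C_b^d\sup_{B_1(0)}|f|$. $\square$

**Lemma 3.** *Fix $\varrho,\beta,M>0$. Let $f$ be holomorphic on the ball $|x|<\varrho$ of $\mathbb C^b$, with values in $\mathbb C^m$, real at real points, and with $|f|\le M$. Suppose that $f$ is negligible on a $\beta n^{-1/b}$-separated set of at least $\beta n$ real points of norm at most $\varrho/16$. Then $f$ is negligible on the complex ball $|x|\le\varrho/2$.*

*Proof.* Let $\zeta$ be the negligible bound, and let $t\le\varrho/16$. By averaging over centres, some real ball $B_t(x_*)$ with $|x_*|\le\varrho/8$ contains at least $\beta n(8t/\varrho)^b$ of the points. Rescale it to the unit ball. The points become $\varepsilon$-separated with $\varepsilon=\beta n^{-1/b}/t$, and there are at least $\beta^{b+1}(8/\varrho)^b\varepsilon^{-b}$ of them. So Lemma 2 applies with $\kappa,\Lambda$ independent of $t$.

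For a real unit vector $\mathbf e$, the function $\mathbf e^\top f(x_*+tx)$ differs from its Taylor polynomial of degree $d$ by at most $M(2t/\varrho)^d$ on the complex unit ball. Hence, for $1\le d\le\kappa/\varepsilon$,

$$|\mathbf e^\top f|\le e^{\Lambda d}\{\zeta+2M(2t/\varrho)^d\}\qquad\text{on the complex ball }|x-x_*|\le t.$$

Fix $t$ with $2t/\varrho\le e^{-2\Lambda}$, and take $d=\lfloor cn^{1/b}\rfloor$ with $c$ small. The right side is then negligible.

Apply Hadamard's three circles theorem on each complex line through $x_*$, with radii $t<5\varrho/8<3\varrho/4$. It shows that $\mathbf e^\top f$ is negligible on $|x-x_*|\le5\varrho/8$, which contains $|x|\le\varrho/2$. Finally, $|f|\le2\sup_{\mathbf e}|\mathbf e^\top f|$. $\square$

### A.2 Correctness of the Local Trimming

**Lemma 4.** *Given $b,J,\Lambda$, there is $K\ge2$ such that the following holds for every $N\ge1$. In the construction of Section 3.2, suppose that $|\mathcal N|\le JL^b/b!$, and that $|x_i|\le1$ and $|y_i|\le e^N$ for $i\in\mathcal N$. Let $p$ be a real polynomial with $\deg p\le N$ and $\|p\|\le e^N$. Let $I_0\subset\mathcal N$ be nonempty, with $|y_i-p(x_i)|\le\tau_0^2$ on $I_0$. Assume that*

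$$\|f\|\le e^{5\Lambda L}\max_{i\in I'}|f(x_i)|\quad\text{whenever }\deg f\le5L,\ I'\subset I_0,\ |I'|\ge|I_0|/2. \tag{A.1}$$

*Then some seed $A$ contains at least half of $I_0$, and $|y_i-p(x_i)|\le e^{-2N}$ for all $i\in A$.*

*Proof.* In this proof, $\lesssim$ hides a factor $e^{CL}$, with $C$ depending on $b,J,\Lambda$ but not on $K$. All polynomials below have degree $O(L)$ in $x$ and $O(J)$ in $y$. The norm $\|\cdot\|$ is submultiplicative. Differentiation, substitution of $y=p(x)$, evaluation at a data point, and evaluation at a complex $x$ with $|x|\le7$ each cost at most such a factor. We choose $K$ so large that each of the finitely many hidden factors is less than $\tau_J^{-1/2}=e^{KL/2}$. Write $\tilde h(x)=h(x,p(x))$ and $v=y-p(x)$.

*Step 1: choice of the derivative.* Let $f_j=\widetilde{\partial_y^jR}$, which has degree at most $2L$. Since $R$ vanishes at the data, $|f_0(x_i)|\lesssim\tau_0^2$ on $I_0$. By (A.1), $\|f_0\|\le\tau_0$. On the other hand, $R=\sum_{j\le J}f_jv^j/j!$ gives $1\lesssim\max_j\|f_j\|$. So $\|f_j\|>\tau_J\ge\tau_j$ for some $j$.

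Let $j+1\ge1$ be the least index with $\|f_{j+1}\|>\tau_{j+1}$. Use this $j$ in the construction, and write $f=f_j=\tilde F$ and $s=f_{j+1}=\widetilde{F_y}$. With $\tau=\tau_{j+1}$,

$$\|f\|\le\tau^{20},\qquad\|s\|>\tau,\qquad|v(x_i,y_i)|\le\tau^{40}\quad(i\in I_0).$$

Every $i\in I_0$ has $|F(x_i,y_i)|\le\tau^{19}$. Fewer than half of them have $|s(x_i)|<2\tau^2$, since otherwise (A.1) would give $\|s\|\lesssim\tau^2$. Thus $I'=I_0\cap G$ contains at least half of $I_0$. On $I'$ we have $|s(x_i)|\ge\tau^2/2$. Fix $i_0\in I'$, and let $A$ be its seed.

*Step 2: the seed lies near the graph.* Division by $v$ gives $F=vU+f$, with $U\in\mathcal G_{2L}$ and $\|U\|\lesssim1$. Then $F_y=U+vU_y$, and $|vU|\le2\tau^{19}$ at the points of $G$.

Let $\nabla_l^0$ be the operator $\nabla_l$ formed with $vU$ in place of $F$, so that $\nabla_l=\nabla_l^0-(\partial_lf)\partial_y$. Put $\Theta=\partial_lU+(\partial_lp)U_y$. Direct calculation gives

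$$\nabla_l^0v=-v\Theta,\qquad\nabla_l^0U=U\Theta,\qquad\nabla_l^0F_y=U\Theta-v\Theta U_y+v\nabla_l^0U_y .$$

Therefore

$$\mathcal L_lU=vU\,(2\Theta U_y-\nabla_l^0U_y)-(\partial_lf)(F_yU_y-UF_{yy}).$$

So $|\mathcal L_lU|\lesssim\tau^{19}$ on $G$, and $\mathcal E(U)\lesssim1$.

At the point $i_0$ we have $|U/F_y-1|=|vU_y/F_y|\lesssim\tau^{38}$. Taking $h=U$ in (3.1) gives $|U/F_y-1|\lesssim\tau$ at every point of $A$. At these points $|U|\ge\tau^2/2$, and hence $|v|\le4\tau^{17}\le e^{-2N}$.

*Step 3: the seed contains $I'$.* Let $h\in\mathcal G_{2L}$ with $\mathcal E(h)=1$. Then $\|h\|\lesssim1$, and $|\mathcal L_lh|\le\tau^{18}$ at the points of $I'$. The chain rule gives $\widetilde{\nabla_lh}=s\,\partial_l\tilde h-(\partial_lf)\widetilde{h_y}$, and likewise with $F_y$ in place of $h$. Hence

$$\big\|\widetilde{\mathcal L_lh}-sV_l\big\|\lesssim\tau^{20},\qquad\text{where }V_l=s\,\partial_l\tilde h-\tilde h\,\partial_ls .$$

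It follows that $|V_l(x_i)|\lesssim\tau^{16}$ on $I'$. Since $\deg V_l\le5L$, (A.1) gives $\|V_l\|\lesssim\tau^{16}$.

We have $\partial_l(\tilde h/s)=V_l/s^2$, and we integrate this along a path that avoids the zeros of $s$. Fix $i\in I'$, and restrict everything to the complex line $x(t)=x_{i_0}+t(x_i-x_{i_0})$. Write

$$s(x(t))=s(x_{i_0})\prod_\nu(1-t/t_\nu),$$

with at most $2L$ factors. The integral $\int_2^3\log|1-\varrho/\alpha|\,d\varrho$ is bounded below uniformly in $\alpha>0$. So there is $\varrho\in[2,3]$ with $\prod_\nu\big|1-\varrho/|t_\nu|\big|\gtrsim1$.

On the circle $|t|=\varrho$ we then have $|s|\gtrsim\tau^2$, and so $|\frac d{dt}(\tilde h/s)|\lesssim\tau^{12}$. Integrating along the circle gives a constant $\gamma$ with $|\tilde h-\gamma s|\lesssim\tau^{12}$ there. By the maximum principle, the same bound holds at $t=0$ and $t=1$. Thus

$$|(\tilde h/s)(x_i)-(\tilde h/s)(x_{i_0})|\lesssim\tau^{10}.$$

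At the points of $I'$, the ratios $h/F_y$ and $\tilde h/s$ differ by $\lesssim\tau^{36}$. So the inequality in (3.1) holds for this $h$, and by homogeneity for every $h$. Hence $i\in A$. $\square$

### A.3 Most Genuine Points Vote Correctly

The next statement concerns fixed data and makes no reference to $\lambda$.

**Proposition 1.** *Given $a,b$ and $\eta\in(0,1)$, the constants of Section 3 can be chosen so that the following holds for $n\ge n_0$. Let $S\in\mathscr S_b(\mathbf 1)$ have volume at most $1/a$, and let $X_1,\dots,X_n\in\mathbb R^m$ be fixed. Let $(Y_i)_{i\in I}$ be $\eta n^{-1/b}$-separated points of $S$ with $|X_i-Y_i|\le\exp(-n^{1/b})$. Put $\delta=\exp(-c_0n^{1/b})$. With probability at least $1-\delta$ over $\xi$, all but at most $\eta n$ indices of $I$ vote for a candidate within Hausdorff distance $\delta$ of $S$.*

*Proof.* Throughout, $n$ is large. Put $\rho_2=\rho_1/2$, $\rho_3=\rho_2/4$ and $\rho_4=\rho_3/4$. The radius $r\le\rho_3/48$ is a small constant. It is chosen after $J$ and $K$, so we note that the constants $C_1,\beta_0,B_0,\beta,\kappa,\Lambda,J,K$ below do not depend on it. Neither do the constants in bounds written as $cr$, $Cr$ or $Cr^2$.

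*Step 1: good cells.* Take a maximal $r/4$-separated set $\{z_\nu\}\subset S$. Divide $I$ into cells $I_\nu$ according to the centre nearest to $Y_i$. By (2.1), there is $C_1=C_1(a,b)\ge1$ such that

- there are at most $C_1r^{-b}$ cells;
- each cell has at most $C_1\eta^{-b}r^bn$ elements;
- each point of $\mathbb R^m$ lies in at most $C_1$ of the balls $B_{2r}(z_\nu)$.

Put $\beta_0=\eta/(8C_1)$ and $B_0=8C_1^2\eta^{-b-1}$. Call a cell *good* if $|I_\nu|\ge\beta_0r^bn$ and $B_{2r}(z_\nu)$ contains at most $B_0r^bn$ observations.

The cells failing the first condition hold at most $\eta n/8$ indices. At most $C_1/(B_0r^b)$ cells fail the second, and they also hold at most $\eta n/8$ indices. So the good cells cover all but $\eta n/4$ indices of $I$.

Put $\varepsilon=\eta n^{-1/b}/(2r)$ and $2\beta=\beta_0(\eta/2)^b$. A good cell has at least $2\beta\varepsilon^{-b}$ elements. Take $\kappa,\Lambda$ from Lemma 2 for this $\beta$, and set

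$$J=\lceil b!\,B_0(10/\kappa)^b\rceil,\qquad N=\lfloor\kappa/(5J\varepsilon)\rfloor .$$

Take $K$ from Lemma 4. Then $\kappa/(10\varepsilon)\le L\le\kappa/(5\varepsilon)$, and so $B_0r^bn\le B_0\varepsilon^{-b}\le JL^b/b!$.

*Step 2: each good cell is captured by a patch.* Fix a good cell, with centre $z$. The points $\pi_{T_z}(X_i-z)/r$, $i\in I_\nu$, lie in the unit ball and are $\varepsilon$-separated. At most $C_b(t+\varepsilon)\varepsilon^{-b}$ of them lie within distance $t$ of a given hyperplane. For a small $t=t(b,\beta)$, we can therefore choose $b+1$ of them successively, each at distance at least $t$ from the affine span of the earlier ones.

Consider the matrix of edges issuing from the first of the corresponding observations. Its tangential part has least singular value at least $cr$, and its normal part has norm at most $Cr^2$. So the frame $(o,T)$ of this tuple has $\|\pi_T-\pi_{T_z}\|\le Cr$. This frame does not depend on $\xi$.

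Its window $\mathcal N$ contains $I_\nu$, and the observations in it lie in $B_{2r}(z)$. Hence the frame is not skipped. Let $g$ be given by Lemma 1. For $i\in I_\nu$, the $x_i$ are $\varepsilon$-separated and $|\mathbf y_i-g(rx_i)|\le2\exp(-n^{1/b})$. Lemma 2 gives (A.1) with $I_0=I_\nu$.

Let $g_N$ be the Taylor polynomial of $g$ of degree $N$, and put $\mathbf p(x)=g_N(rx)$. By Cauchy's estimates, for small $r$, the norms of the coefficients of $\mathbf p$ sum to at most $2$, and $|g(rx)-\mathbf p(x)|\le(r/\rho)^N$ for $|x|\le1$. Since $N\le Crn^{1/b}$, we can take $r$ so small that

$$e^N\{2\exp(-n^{1/b})+(r/\rho)^N\}\le\exp(-2\cdot20^JKJN)=\tau_0^2 .$$

Consider the coefficients of $\mathbf p$ and the vectors $\mathbf y_i$ and $\mathbf y_i-\mathbf p(x_i)$, $i\in\mathcal N$, for all good cells. These are $O(n)$ fixed vectors. Except with the negligible probability $O(ne^{-N})$, each such vector $\mathbf v$ satisfies

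$$e^{-N}|\mathbf v|\le|\langle\xi,\mathbf v\rangle|\le\tfrac12e^N|\mathbf v| .$$

We work on this event. Lemma 4 applies to $p=\langle\xi,\mathbf p\rangle$. It gives a seed $A$ that contains half of $I_\nu$ and on which $|\mathbf y_i-\mathbf p(x_i)|\le e^{-N}$.

By Parseval's identity on the torus of polyradius $\rho_1$, we have $\|g_N\|_*\le1$. So (3.2) is at most $2$ at $g_N$. The minimizer $q$ therefore has $\|q\|_*\le\sqrt2$, and its residuals on $A$ are at most $\sqrt{2n}\,e^{-N}$. By the Cauchy–Schwarz inequality, every $q$ satisfies

$$|q(x)|\le(4/3)^{b/2}\|q\|_*\qquad\text{for complex }|x|\le\rho_2. \tag{A.2}$$

Thus $q-g$ is bounded on this ball and negligible at the points $rx_i$, $i\in A\cap I_\nu$. By Lemma 3 it is negligible on $|x|\le\rho_2/2$. In particular, $\|Dq(0)\|\le Cr+o(1)\le1/100$. So $(o,T,q)$ is a patch, and for a small enough constant $c_1$ it captures all of $I_\nu$.

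*Step 3: counting.* Put $\beta_1=\eta r^b/(4C_1)$ and $\beta_2=\eta\beta_1/4$. When the selection stops, Step 2 shows that each good cell has fewer than $\beta_1n$ unassigned indices. These total at most $\eta n/4$.

At most $1/\beta_1$ patches are selected. Those that capture fewer than $\beta_2n$ indices of $I$ receive at most $\eta n/4$ indices of $I$ altogether. Hence all but $3\eta n/4$ indices of $I$ are assigned to patches that capture at least $\beta_2n$ indices of $I$. It remains to show that the candidate of any such patch $(o,T,q)$ is negligibly far from $S$.

*Step 4: such a patch is locally correct.* Let $z=Y_i$ for one captured $i\in I$, so that $|z-o|\le2r$. By (A.2), the map

$$f(u)=\pi_{T^\perp}(\phi_z(u)-o)-q\big(\pi_T(\phi_z(u)-o)\big)$$

is holomorphic and bounded on $|u|<\rho_3$. It is negligible at the points $\pi_{T_z}(Y_i-z)$ for all captured $i\in I$. These points have norm at most $3r\le\rho_3/16$ and are $\frac12\eta n^{-1/b}$-separated. By Lemma 3, $f$ is negligible on $|u|\le\rho_3/2$.

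In particular $Df(0)$ is negligible. Since $\|Dq(x)\|\le1/100+Cr$ for $|x|\le2r$, this gives $|\pi_{T^\perp}u|\le|u|/10$ for $u\in T_z$. The two planes have equal dimension, so $\|\pi_T-\pi_{T_z}\|\le1/10$. Lemma 1 now represents $S$ as a graph $g$ in the frame $(o,T)$. The difference $g(x)-q(x)=f(u(x))$ is negligible on the complex ball $|x|\le\rho_4$.

*Step 5: continuation.* For real $v\in T$ with $|v|\le1$, let $\gamma_v$ be the geodesic of $S$ that starts at $o+g(0)$ with velocity $v+Dg(0)v$. These velocities have norm at most $2$, and they cover the unit ball of the tangent space. As $S$ is compact and connected with geodesic diameter at most $\Delta$,

$$S=\{\gamma_v(\Delta):|v|\le1\}. \tag{A.3}$$

Consider equation (3.3) for $q$, for $g$, or for any chart $g_{z'}$ with $z'\in S$. On the complex domain $|x|<\rho_4/2$, $|\dot x|<4$, the first derivative of the graph function has norm at most $1/2$. So the right side of the equation is holomorphic there. It is bounded and Lipschitz, with constants depending only on $b$. By Picard iteration there is $s_0=s_0(b)>0$ such that the solutions with $x(0)=0$ and $|\dot x(0)|\le2$ are holomorphic on $|t|<s_0$ and stay in this domain.

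This has two consequences. First, use the chart at $\gamma_v(t_0)$ for each real $t_0$. The local extensions agree on overlaps, so $\gamma_v$ is holomorphic on the strip $|\operatorname{Im}t|<s_0$. There it satisfies $|\gamma_v-o|\le\Delta+2$. Hence

$$\gamma_v(t(\omega))-o=\sum_ja_j(v)\,\omega^j,\qquad|a_j(v)|\le\Delta+2 .$$

Second, the right sides of the equations for $q$ and $g$ differ negligibly, by Step 4 and Cauchy's estimates. By Gronwall's inequality along rays, the curves $x_v+q(x_v)$ and $\gamma_v-o$ differ by a negligible amount $\zeta$ on $|t|<s_0$. Since $|t(\omega)|<s_0$ for $|\omega|\le1/2$, Cauchy's estimate gives $|\hat a_j(v)-a_j(v)|\le2^j\zeta$. Therefore

$$\Big|o+\sum_{j\le N'}\hat a_j(v)\,\omega_0^j-\gamma_v(\Delta)\Big|\le2^{N'+1}\zeta+\frac{(\Delta+2)\,\omega_0^{N'}}{1-\omega_0}.$$

With $N'=\lfloor c_2n^{1/b}\rfloor$ and $c_2$ small, this is negligible, uniformly in $v$. By (3.4) and (A.3), so is the Hausdorff distance from the candidate to $S$. Finally choose $c_0$ small and $n_0$ large. $\square$

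### A.4 Proof of Theorem 1 and Corollary 1.1

Let $\gamma=1-\lambda-1/(\ell+1)$, which is positive. The points $Y_i$ indexed by the subsample are independent with law $\mathbb P$. By (2.1), the expected number of them that have another within distance $\eta n_*^{-1/b}$ is at most $C_2\eta^bn_*$, where $C_2=C_2(a,b)$. Choose $\eta$ with $\eta+C_2\eta^b\le\gamma/4$.

The largest size of an $\eta n_*^{-1/b}$-separated subset changes by at most one when one point is changed. By McDiarmid's inequality, it is at least $(1-C_2\eta^b-\gamma/4)n_*$ except with probability $e^{-cn_*}$. By Hoeffding's inequality for sampling without replacement, at most $(\lambda+\gamma/4)n_*$ indices of the subsample have $|X_i-Y_i|>\sigma$, again except with probability $e^{-cn_*}$.

Remove these indices from the separated subset, and call the result $I$. Apply Proposition 1 conditionally on the data and the subsample. With probability at least $1-\delta$, the candidates within $\delta$ of $S$ receive at least

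$$(1-\lambda-3\gamma/4)\,n_*>n_*/(\ell+1)$$

votes. Each of these candidates is popular, and so lies within $4\delta$ of a returned set. That set is within $5\delta$ of $S$.

Since $n_*^{1/b}\ge\min\{n^{1/b},\log(1/\sigma)-1\}$, both $5\delta$ and the failure probability are at most $\delta_n$ for suitable $c,C$. Enlarging $C$ covers the case $n_*<n_0$. The bound on the diagrams is (2.2). Returned sets have diameter at most $\Delta+2$, and diagrams are translation invariant, so the loss is always bounded by a constant. This gives the bound in expectation.

There are at most $n^{b+1}$ frames and at most $Jn$ seeds for each. Seeds and patches require linear algebra of polynomial size. The $\hat a_j$ are obtained from (3.3) by arithmetic on power series in $b+1$ variables, truncated at degree $O(n^{1/b})$. Each test of a diameter, a Hausdorff distance or a distance in (3.5) is a sentence in at most $2b$ variables, so (F5) applies. This proves Theorem 1.

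For Corollary 1.1, condition on which observations come from $\mathbb P$. Except with probability $e^{-cn}$, the proportion of the others is at most $(\lambda+1/2)/2$, and then Theorem 1 applies. When $d_H(\widehat S,S)\le\delta_n$, rule (3.5) keeps every point within $\sigma$ of $S$ and none farther than $2\delta_n+\sigma$.

There are at least $n/2$ signal points. Before displacement, their expected Hausdorff distance from $S$ is at most $C(\log n/n)^{1/b}$, by (2.1) and the covering bound of Chazal et al. (2015). The trimmed sample always has bounded diameter, so (2.2) completes the proof. $\square$

### A.5 A Family of Tori

Let $\iota$ be a real-analytic embedding of $\mathbb T^b=(\mathbb R/\mathbb Z)^b$ in $\mathbb R^{b+1}\subset\mathbb R^m$. One is obtained from a circle by repeated revolution. For $\varphi:\mathbb T^b\to\mathbb R$, put $\Psi_\varphi=R_0(1+\varphi)\iota$. Let $S_\varphi$ be the image of $\Psi_\varphi$, and let $\mathbb P_\varphi$ be the image of the uniform distribution.

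**Lemma 5.** *There are $\epsilon_0,R_0,a_0>0$, depending on $b,w$, such that $\mathbb P_\varphi\in\mathscr P_{a,b}(w)$ whenever $a\le a_0$ and*

$$\sup\|D^j\varphi\|\le\epsilon_02^jj!\,w_j\qquad\text{for all }j\ge0. \tag{A.4}$$

*Proof.* Let $\Psi=(1+\varphi)\iota$. Since $w$ is nondecreasing, Leibniz's rule gives $\|D^j\Psi\|\le B^jj!\,w_j$ for $j\ge1$ and a constant $B$. For small $\epsilon_0$, the map $\Psi$ is $C^2$-close to $\iota$, and so is an embedding. There is then a fixed $t>0$ such that, within distance $t$ of each of its points, the image is a graph $g$ over the $t$-ball of the tangent plane $T$. After enlarging $B$, we have $\|(\pi_TD\Psi)^{-1}\|\le B$ along this graph.

Fix $j\ge2$ and a point $\Psi(\theta)$ of the graph, and put $\mu=w_j^{1/(j-1)}$. Log-convexity gives $w_i\le\mu^{i-1}$ for $1\le i\le j$. Let $P$ be the Taylor polynomial of degree $j$ of

$$u\mapsto\mu\{\Psi(\theta+u/\mu)-\Psi(\theta)\}.$$

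Then $\|D^iP(0)\|\le B^ii!$ for all $i$. So $P$ is bounded on a complex ball, with bound and radius independent of $j$. By the contraction argument of Lemma 1, the same is true of $\pi_{T^\perp}P\circ(\pi_TP)^{-1}$. By Cauchy's estimates, the $j$-th derivative of this map at $0$ has norm at most $B_1^jj!$, with $B_1\ge1$ independent of $j$.

This derivative depends only on the $j$-jet, so it equals $\mu^{1-j}D^jg$ at the chosen point. Thus $\|D^jg\|\le B_1^jj!\,w_j$. Dilation by $R_0$ multiplies $D^jg$ by $R_0^{1-j}$, so $R_0=\max\{B_1^2,1/t\}$ gives (A1). The Jacobian of $\Psi_\varphi$ lies between two positive constants, which gives (A2). $\square$

Fix $1\le k\le b$. Let $\Phi(\varphi)$ be the largest lifetime in $\mathrm{Dgm}_k(S_\varphi)$. The largest lifetime is $2$-Lipschitz for $W_\infty$, so $\Phi$ is Lipschitz in the supremum norm. Dilating a set multiplies its lifetimes by the same factor.

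We also have $0<\Phi_0:=\Phi(0)<\infty$. Indeed, the ambient Čech complexes of $S_0$ satisfy $\check C_\varepsilon\subset\mathbb{VR}_\varepsilon\subset\check C_{3\varepsilon}$. By the nerve theorem and the tubular neighbourhood theorem, their degree $k$ homology at small scales is $H_k(\mathbb T^b;\mathbb Z_2)\ne0$, and the inclusions induce isomorphisms. So a Rips class persists over an interval. At large scales the Rips complex is a full simplex.

**Lemma 6.** *Let $h>0$, and let $\chi_0\equiv0,\chi_1,\dots,\chi_H\equiv1$ be such that each $h\chi_l$ satisfies (A.4). Suppose that, for each $l$, we have $|\Psi_{h\chi_l}-\Psi_{h\chi_{l-1}}|\le\sigma$ outside a set of measure at most $\lambda/2$. Then $\mathcal R_n(w,\lambda,\sigma)\ge h\Phi_0/(8H)$ for all $n$.*

*Proof.* Since $\Phi(h\chi_H)=(1+h)\Phi_0$, some two consecutive diagrams are at distance at least $h\Phi_0/(2H)$. Generate samples from the two laws with the same uniform points $\theta_1,\dots,\theta_n$. By Markov's inequality, with probability at least $1/2$ at most $\lambda n$ of these fall in the exceptional set. On this event the adversary can turn the first sample into the second. So the two risks of any estimator add up to at least $h\Phi_0/(4H)$. $\square$

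### A.6 Proof of Theorem 2

*The noise term.* Lemma 6 with $H=1$ and $h=c\sigma$ gives $\mathcal R_n\ge c'\sigma$.

Now let $\lambda,\sigma>0$ and $H=\lceil6/\lambda\rceil$. For $M>0$, let $\chi_l$ be the convolution of $\sqrt{M/\pi}\,e^{-Mt^2}$ with the $1$-periodic indicator of $[0,l/H]$. We regard it as a function of the first coordinate of $\mathbb T^b$. It is entire and bounded by $e^M$ on $|\operatorname{Im}t|\le1$, so $|\chi_l^{(j)}|\le j!\,e^M$. Thus (A.4) holds with $h=\epsilon_0e^{-M}$.

Outside a set of measure $3/H\le\lambda/2$ we have $|\chi_l-\chi_{l-1}|\le e^{-M/H^2}$. There the embeddings differ by at most $C\exp\{-M(1+H^{-2})\}$, with $C\ge1$. Choose $M$ to make this equal to $\sigma$. Lemma 6 gives $\mathcal R_n\ge c\sigma^\vartheta$ with $\vartheta=H^2/(H^2+1)$.

*The sampling term.* Here no corruption is used. Let $M=\lceil n^{1/b}\rceil$. Let $\mathcal V\subset L^2(\mathbb T^b)$ be the space of real trigonometric polynomials with frequencies in $[-2M,2M]^b$. Its dimension is $d=(4M+1)^b\le Cn$. If $\varphi\in\mathcal V$ and $\|\varphi\|_{L^2}\le h$, then

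$$\|D^j\varphi\|\le h\sqrt d\,(4\pi\sqrt bM)^j\le h\sqrt d\,e^{4\pi\sqrt bM}j! .$$

So (A.4) holds for $h=\epsilon_1d^{-1/2}e^{-4\pi\sqrt bM}$, where $\epsilon_1\le\epsilon_0$ is a small constant.

Draw $\varphi$ uniformly from this ball of $\mathcal V$. Write $\varphi=t+\varphi'$, where $t=\langle\varphi,1\rangle$. By scaling and the Lipschitz property,

$$\Phi(\varphi)=(1+t)\,\Phi\Big(\frac{\varphi'}{1+t}\Big)=\Phi(\varphi')+t\Phi_0+O(|t|\,\|\varphi'\|_\infty).$$

Given $\varphi'$, the variable $t$ is symmetric. For small $\epsilon_1$ it follows that

$$\mathbb E[t\,\Phi(\varphi)]\ge\tfrac12\Phi_0\,\mathbb Et^2=\frac{\Phi_0h^2}{2(d+2)}. \tag{A.5}$$

The sample is a function of independent uniform points $\theta_1,\dots,\theta_n$ and the values $\varphi(\theta_i)$. The real trigonometric polynomials with frequencies in $[-M,M]^b$ that vanish at all $\theta_i$ form a nonzero space. Draw $f$ uniformly from its $L^2$ unit sphere, independently of $\varphi$, and put $\psi=f^2\in\mathcal V$. Then $\|\psi\|_{L^2}\le\|f\|_\infty\le\sqrt d$. The law of $\psi$ is translation invariant and $\int\psi=1$, so $\mathbb E\psi\equiv1$. Consequently

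$$\mathbb E[\Phi(\varphi)\langle\varphi,\psi\rangle]=\mathbb E[t\,\Phi(\varphi)].$$

Let $\widehat\Phi$ be the largest lifetime of an estimator with finite risk. Given the $\theta_i$ and $\psi$, reflect $\varphi$ in the hyperplane $\psi^\perp$. This preserves the law of $\varphi$ and the data, and it changes the sign of $\langle\varphi,\psi\rangle$. Hence $\mathbb E[\widehat\Phi\langle\varphi,\psi\rangle]=0$. With (A.5) and $|\langle\varphi,\psi\rangle|\le h\sqrt d$, we obtain

$$\mathbb E|\Phi(\varphi)-\widehat\Phi|\ge\frac{\Phi_0h}{2(d+2)\sqrt d}\ge c\exp(-Cn^{1/b}).$$

The left side is at most twice the maximal risk. This proves (i).

*The list size.* Take $\ell$ distinct small constant functions $\varphi$. Their diagrams are at mutual distances at least some $c>0$. For $n$ divisible by $\ell$, split the indices into $\ell$ equal blocks and sample each block from one of the $\ell$ laws. Since $1/\ell\ge1-\lambda$, this is a legitimate corruption of a sample from each law.

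Given fewer than $\ell$ diagrams, at least one of the true diagrams is at distance at least $c/2$ from all of them. For one of the laws this happens with probability at least $1/\ell$. This proves (ii). $\square$

### A.7 Proof of Theorem 3

**Case 1: the series converges.** Let $H=\lceil4/\lambda\rceil$. The numbers $\mu_j=w_{j-1}/(jw_j)$ decrease and are summable. Put $t_0=t$ and $t_j=\min\{t,\mu_j\}$, with $t>0$ so small that $\sum t_j\le1/H$. Only finitely many $t_j$ differ from $\mu_j$, and $\mu_1\cdots\mu_j=1/(j!\,w_j)$. So (F4) gives a probability density $\psi$ on $[0,1/H]$ with $|\psi^{(j)}|\le C2^jj!\,w_j$.

Let $\chi_l$ be the convolution of $\psi$ with the periodic indicator of $[0,l/H]$, and let $h=\epsilon_0/C$. Each $h\chi_l$ satisfies (A.4), and consecutive functions agree outside a set of measure $2/H\le\lambda/2$. By Lemma 6, $\inf_n\mathcal R_n(w,\lambda,0)>0$.

For model (1.1), let $\mathbb P,\mathbb P'$ be the two laws in the proof of Lemma 6. Let $\nu,\nu'$ be their parts that come from the exceptional set. Choose $\mathbb Q,\mathbb Q'$ with

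$$\lambda\mathbb Q=(1-\lambda)\nu'+\omega,\qquad\lambda\mathbb Q'=(1-\lambda)\nu+\omega,$$

where $\omega$ is any nonnegative measure of the required mass. The two mixtures coincide, so the risk is again bounded below.

**Case 2: the series diverges.** We first prove a rigidity statement.

*For all $\beta,\epsilon>0$ there is $t>0$ with the following property. If $S,S'\in\mathscr S_b(w)$ have volume at most $1/a$ and $\operatorname{vol}\{z\in S:\operatorname{dist}(z,S')\le t\}\ge\beta$, then $d_H(S,S')\le\epsilon$.*

Suppose not, and take counterexamples $S_i,S_i'$ with $t=1/i$. After translations they lie in a fixed ball. Along a subsequence they converge in Hausdorff distance to connected compact sets $S\ne S'$. Applying the Arzelà–Ascoli theorem to charts with convergent centres and tangent planes shows that $S,S'\in\mathscr S_b(w)$.

Each $S_i$ is covered by boundedly many balls of radius $1/2$ centred on it. In the chart of one such ball, the set $E_i$ of coordinates of those points of the ball that are within $1/i$ of $S_i'$ has measure at least $c\beta$. Pass to a subsequence along which these charts converge. The set $\limsup E_i$ has measure at least $c\beta$, and the limiting chart maps it into $S\cap S'$. So $S\cap S'$ has positive volume.

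Let $z$ be a density point of $S\cap S'$ in $S$. The two tangent spaces at $z$ agree. The difference of the two graph functions vanishes on a set of density one at $0$. All its derivatives at $0$ must then vanish, since a nonzero leading Taylor term would make it nonzero in a cone near $0$. By (F3) on each line through $0$, the difference is zero. Thus $S\cap B_1(z)=S'\cap B_1(z)$.

Every point of this set is again a density point. So the set of density points is open and closed in both manifolds. Connectedness gives $S=S'$, a contradiction.

Now fix a countable family that is dense, for $d_H$, among the supports of $\mathscr P_{a,b}(w)$. Let $\widehat S$ be its first member that passes within $1/n$ of at least $(1-\lambda)n$ observations. Under (A3) with $\sigma=0$, such a member exists. It passes within $1/n$ of at least $(1-2\lambda)n$ of the $Y_i$.

Given $\epsilon>0$, take $t$ from the rigidity statement with $\beta=a(1-2\lambda)/2$. Partition $S$ into a bounded number of cells of diameter at most $t/2$. By Hoeffding's inequality, with probability tending to one uniformly in $\mathbb P$, every union of cells has empirical mass within $(1-2\lambda)/2$ of its true mass.

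On this event, the cells that contain the $Y_i$ just mentioned have total probability at least $(1-2\lambda)/2$, and so volume at least $\beta$. For $n\ge2/t$ they lie within $t$ of $\widehat S$. Hence $d_H(\widehat S,S)\le\epsilon$. The loss is bounded, so $\mathcal R_n(w,\lambda,0)\to0$.

In model (1.1), use the same estimator with $(\lambda+1/2)/2$ in place of $\lambda$, and return a point if no member qualifies. The proportion of outliers exceeds this value with probability tending to zero. $\square$
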